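# Counting and Sampling Markov Equivalent Directed Acyclic Graphs by Deleting Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting the members of a Markov equivalence class reduces to counting the moral acyclic orientations of a connected chordal graph. For such a graph with $n$ vertices and largest clique size $k$, Talvitie and Koivisto (2019) proved the bounds $O(2^n n^4)$ and $O(k!\,2^k k^2 n)$, with unit-cost arithmetic on $O(n\log n)$-bit integers. We derive both from one elementary recurrence: delete the source and split the rest into connected components. In the same cost model, the bounds improve to $O(2^n n^3)$ and $O(3^k k^2 n)$. After either computation, uniform samples can be drawn in linear time, given unit-cost random integers. The proofs need no orientation rules, tree decompositions, or subset convolution. A telescoping sum turns the same recurrence into a short proof of the $O(n^4)$ counting bound of Wienöbst, Bannach, and Liśkiewicz (2021).

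## 1 Introduction

Observational data usually determine a causal *directed acyclic graph (DAG)* only up to Markov equivalence. The size of the equivalence class measures the remaining uncertainty, and random members of the class let one average over it. Both counting and sampling reduce to the corresponding task for the *moral acyclic orientations (MAOs)* of an *undirected connected chordal graph (UCCG)*.

He, Jia, and Yu (2015) count MAOs by choosing the source, propagating the edge directions that it forces, and recursing on the parts that stay undirected. Talvitie and Koivisto (2019) memoized this recursion and obtained the bound $O(2^n n^4)$ for $n$ vertices.[^1] They also proved the bound $O(k!\,2^k k^2 n)$ for largest clique size $k$. That proof encodes MAOs by linear orders on the bags of a nice tree decomposition, tracks predecessors outside the current bag, and merges tables by fast subset convolution. Ghassami et al. (2019) cache subproblems that are cut off by a separator, and Ganian, Hamm, and Talvitie (2022) achieve polynomial time on a class that includes the interval graphs.

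Wienöbst, Bannach, and Liśkiewicz (2021; 2023) gave an $O(n^4)$ algorithm for all UCCGs, called Clique-Picking, which Liu, He, and Guo (2025) accelerated. It starts the orientation from a whole maximal clique, finds subproblems by lexicographic search, and avoids double counting through forbidden prefixes read off a rooted clique tree. The $O(n^4)$ bound implies the first bound of Talvitie and Koivisto, but not the second, which is linear in $n$ for fixed $k$.

We keep the branching on sources and the memoization, but drop the propagation. A subproblem is just a vertex set whose boundary edges all point inwards. After fixing terminology in Section 2, we prove the recurrence in Section 3 and read off the bound $O(2^n n^3)$. In Section 4 we index the subproblems by cliques, which gives $O(3^k k^2 n)$, and we treat sampling. This completes the proof of both theorems of Talvitie and Koivisto. Section 5 is a supplement that recovers the polynomial counting bound. Our proofs import only two textbook routines: finding a perfect ordering, and the alias method.

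[^1]: As in their paper, adding or multiplying $O(n\log n)$-bit integers is one operation, as is an ordinary step of a random-access machine. We never divide. For sampling, drawing a uniform integer below a given $O(n\log n)$-bit bound is also one operation.

## 2 Preliminaries

### Basic Graph Terminology

Throughout, $\mathcal G=(V,E)$ is a UCCG with $n$ vertices and largest clique size $k$. *Chordal* means that no cycle of length four or more is induced. The empty set counts as a clique.

A set $U\subseteq V$ is *connected* if the induced subgraph $\mathcal G[U]$ is connected. The *components* of $U$ are the vertex sets of the connected components of $\mathcal G[U]$. We write $U+v$ for $U\cup\{v\}$ and $U-v$ for $U\setminus\{v\}$, and put

$$
\begin{aligned}
N(U)&=\{v\notin U: v \text{ is adjacent to some vertex of } U\},\\
L(U)&=\{v\notin U: v \text{ is adjacent to every vertex of } U\}.
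\end{aligned}
$$

In particular, $L(\emptyset)=V$.

A linear order of $V$ is a *perfect ordering* if, for every vertex $v$, the set $P(v)$ of its earlier neighbors is a clique. Every chordal graph has one, and it can be found in $O(|V|+|E|)$ time (Tarjan and Yannakakis 1984). Since $|P(v)|\le k-1$, we have $|E|<kn$.

### Moral Acyclic Orientations

An acyclic orientation of $\mathcal G$ is *moral* if the parents of each vertex form a clique. Directing all edges forwards in a perfect ordering gives an example. We study the following problem.

> **#MAO**
> *Input:* A UCCG $\mathcal G$.
> *Output:* The number $\mu(\mathcal G)$ of its MAOs.

The members of a Markov equivalence class arise by choosing, independently, a MAO for each undirected component of the essential graph of the class. These components are UCCGs (Andersson, Madigan, and Perlman 1997; Gillispie and Perlman 2002).

## 3 Dynamic Programming

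We first extend the count from $V$ to its subsets.

**Definition 1.** Let $U\subseteq V$, and direct every edge between $N(U)$ and $U$ into $U$. An acyclic orientation of $\mathcal G[U]$ is *admissible* if the parents of each vertex of $U$, including those in $N(U)$, form a clique. Let $f(U)$ be the number of admissible orientations.

Thus $f(V)=\mu(\mathcal G)$, $f(\emptyset)=1$, and $f(U)\le |U|!$. Different components of $U$ do not constrain each other, so

$$
f(U)=\prod_{D\text{ a component of }U} f(D). \tag{1}
$$

**Definition 2.** A *block* is a nonempty connected set $C$ such that $N(C)$ is a clique. An *entrance* of $C$ is a vertex of $C$ adjacent to all of $N(C)$.

The set $V$ is a block. If $v$ is an entrance of a block $C$, then every component of $C-v$ is again a block, because its neighborhood lies in the clique $N(C)+v$. Subproblems of this shape are familiar from treewidth algorithms (Arnborg, Corneil, and Proskurowski 1987; Bouchitté and Todinca 2001).

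**Lemma 1.** *For every block $C$,*

$$
f(C)=\sum_{v\text{ an entrance of }C} f(C-v). \tag{2}
$$

*Proof.* An admissible orientation of $C$ has a *source* $v$, that is, a vertex with no parent in $C$. Let $u$ be another source or a vertex of $N(C)$, and take a shortest path from $u$ to $v$ within $C+u$. Suppose it has at least two edges. Its first edge points away from $u$ and its last edge points away from $v$, so it contains $a\to b\leftarrow c$ with $b\in C$. As the path is shortest, $a$ and $c$ are nonadjacent, contrary to admissibility. Hence $u$ is adjacent to $v$. Two sources cannot be adjacent, so $v$ is the only source, and it is an entrance.

Now fix an entrance $v$. If $v$ is a source, then it lies on no directed cycle and its parents form the clique $N(C)$. Every other vertex of $C$ has the same parents whether we regard $v$ as inside or outside the set. So deleting $v$ is a bijection from the admissible orientations of $C$ with source $v$ to the admissible orientations of $C-v$. □

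**Algorithm** *Peel*: $\mathcal G\mapsto\mu(\mathcal G)$

- **P1** Create an empty dictionary indexed by blocks.
- **P2** Evaluate $f(V)$ recursively, applying (2) and then (1). Store the value of each block when it is first computed, and reuse it afterwards.

**Theorem 2.** *Peel solves* #MAO *in $O(2^n n^3)$ operations.*

*Proof.* There are at most $2^n$ blocks. Each has at most $n$ entrances, found in $O(n^2)$ operations. For each entrance $v$, finding the components of $C-v$, looking them up by their $n$-bit incidence vectors in a trie, and multiplying their values takes $O(n^2)$ operations. □

## 4 Using Small Cliques

When $k$ is small there are few cliques, and therefore few blocks. To reach linear time, we give the blocks short names and evaluate the same recurrence on the names.

### Cliques and Blocks

The next lemma collects two standard properties of chordal graphs. We include a proof.

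**Lemma 3.** *Let $S$ be a clique. Mapping a block to its set of entrances is a bijection from the blocks with neighborhood $S$ to the components of $L(S)$.*

*Proof.* The blocks in question are the components $C$ of $V\setminus S$ with $N(C)=S$. Each component of $L(S)$ lies in one of them. It remains to show that, for each such $C$, the set $C\cap L(S)$ of entrances is connected and nonempty.

Observe that a vertex outside an induced path that is adjacent to both ends is adjacent to the whole path. Otherwise it would close an induced cycle of length at least four with the segment between two of its successive neighbors on the path.

Consequently, a shortest path within $C$ between two entrances consists of entrances, which proves connectedness. Next, choose $v\in C$ with the most neighbors in $S$, and suppose that $v$ is not adjacent to some $s\in S$. Let $w$ precede $s$ on a shortest path from $v$ to $s$ within $C+s$. Every neighbor of $v$ in $S$ is adjacent to both ends of the path, hence to $w$. Since $s$ is also adjacent to $w$, this contradicts the choice of $v$. So $v$ is an entrance. □

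Let $c(S)$ be the number of components of $L(S)$. Number them from $1$ to $c(S)$, and let $C_{S,i}$ be the block whose entrances form the $i$th component. For $0\le j\le c(S)$, put

$$
C_{S,<j}=\bigcup_{i<j}C_{S,i},\qquad C_{S,>j}=\bigcup_{i>j}C_{S,i}.
$$

An empty union has $f=1$. For a nonempty one, (1) gives

$$
\begin{aligned}
f(C_{S,<j})&=f(C_{S,j-1})\,f(C_{S,<j-1}),\\
f(C_{S,>j})&=f(C_{S,j+1})\,f(C_{S,>j+1}).
\end{aligned}\tag{3}
$$

These are the usual prefix and suffix products for multiplying all entries of a list but one. We need them because deleting a vertex may leave many components, as it does in a star.

For a clique $K$ and $T\subsetneq K$, the set $K\setminus T$ is a nonempty clique in $L(T)$. Let $j(T,K)$ be the number of the component of $L(T)$ that contains it. Put $j(K,K)=0$.

**Proposition 4.** *For every block $C_{S,i}$,*

$$
f(C_{S,i})=\sum_{v}\ \prod_{T:\ v\in T\subseteq S+v} f(C_{T,<j})\,f(C_{T,>j}), \tag{4}
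$$

*where $v$ runs through the $i$th component of $L(S)$ and $j=j(T,S+v)$.*

*Proof.* Let $v$ be an entrance of $C=C_{S,i}$, and let $K=S+v$. Since $C$ is a component of $V\setminus S$, the components of $C-v$ are the components of $V\setminus K$ that contain a neighbor of $v$. Equivalently, they are the blocks that avoid $K$ and have a neighborhood $T$ with $v\in T\subseteq K$. Of the blocks with neighborhood $T$, those that avoid $K$ are exactly the ones whose number differs from $j(T,K)$. By (1), the product in (4) therefore equals $f(C-v)$. Now apply (2). □

### The Algorithm

**Algorithm** *CliquePeel*: $\mathcal G\mapsto\mu(\mathcal G)$

- **C1** Find a perfect ordering and list all cliques.
- **C2** For every clique $S$, build $\mathcal G[L(S)]$ and label each of its vertices with the number of its component.
- **C3** Evaluate $f(C_{\emptyset,1})=f(V)$ by (3) and (4), with memoization. Refer to the sets only by their subscripts, never listing their vertices.

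**Theorem 5.** *CliquePeel solves* #MAO *in $O(3^k k^2 n)$ operations, and hence in $O(k!\,2^k k^2 n)$ operations.*

*Proof.* The recursion terminates, since every call is to a proper subset, except that a union consisting of one block calls that block. Correctness then follows from (3) and (4).

A nonempty clique consists of its last vertex $v$ and a subset of $P(v)$, and each such choice is a clique. This lists the cliques. It also gives each clique an array address, namely $v$ and a bit mask, computable from its sorted vertex list in $O(k)$ operations. By the binomial theorem, summing over the nonempty cliques $K$,

$$
\sum_K 1\le 2^{k-1}n,\qquad \sum_K 2^{|K|-1}\le 3^{k-1}n. \tag{5}
$$

In step C2, the vertices $u$ of $\mathcal G[L(S)]$ correspond to the cliques $S+u$, and its edges $uw$ to the cliques $S+u+w$. So one pass over all cliques $K$ and all $u,w\in K$ builds all these graphs, and a graph search labels them. By (5), steps C1 and C2 cost $O(2^k k^3 n)$. Afterwards $j(T,K)$ is available in $O(k)$ operations: for $T\ne K$, it is the label in $L(T)$ of any vertex of $K\setminus T$.

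In step C3, each pair of a clique $K$ and a vertex $v\in K$ accounts for one term in one instance of (4), with $S=K-v$. The term involves $2^{|K|-1}$ sets $T$, at $O(k)$ operations each. By (5), all terms together cost $O(3^k k^2 n)$. Every block has a term, so there are $O(2^k k n)$ blocks. There are at most twice as many instances of (3), each costing $O(k)$.

Since $2^k k=O(3^k)$, the total is $O(3^k k^2 n)$. Every partial product is a value of $f$, and every partial sum is bounded by one, so all counts are at most $n!$ and have $O(n\log n)$ bits. □

### Uniform Sampling

As Talvitie and Koivisto do, we retrace the recurrence using the alias method (Walker 1977; Vose 1991). Given $r$ nonnegative integer weights with sum $W>0$, this method builds a table in $O(r)$ operations. It then draws an index with probability proportional to its weight in $O(1)$ operations. Multiplying the weights by $r$ gives each of the $r$ table cells the capacity $W$, so integers suffice and the draw is exact.

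**Corollary 6.** *Within the bound of Theorem 2, and also within that of Theorem 5, a UCCG can be preprocessed so that an exactly uniform MAO is drawn in $O(|V|+|E|)$ operations, given unit-cost random integers.*

*Proof.* While counting, store an alias table for each sum. For each product, store pointers to those factors whose vertex sets are nonempty. This increases the cost by a constant factor.

To sample, start at $V$. At a block $C$, draw an entrance $v$ with probability $f(C-v)/f(C)$, output $v$, and visit the stored factors of its term. At a union in (3), visit its stored factors. Finally, direct each edge away from the endpoint that was output first.

Equations (1) and (2) come from bijections, so by induction every visited set receives a uniform admissible orientation. Each visited block outputs a new vertex, so there are $n$ visits to blocks. Each visited union directly calls a block of its own, so there are at most $n$ visits to unions. Thus the traversal costs $O(n)$, and directing the edges costs $O(|E|)$. □

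**Remark 1 (Preprocessing).** The parameterized linear-time sampler of Talvitie and Koivisto needs a separate counting algorithm, of cost $O(k!\,3^k k^2 n)$. Here the same algorithm serves both purposes.

## 5 Counting in Polynomial Time

This section takes two ideas from Wienöbst, Bannach, and Liśkiewicz (2021): remove a whole clique at once, and show that only linearly many subproblems arise. They weight each clique by a count of permutations that avoid certain prefixes. If negative terms are allowed, the weights become explicit.

**Proposition 7.** *For every block $C$, with $R=N(C)$,*

$$
f(C)=\sum_X \bigl(1-c(R\cup X)\bigr)\,|X|!\;f(C\setminus X), \tag{6}
$$

*where $X$ runs through the nonempty subsets of $C$ such that $R\cup X$ is a clique.*

*Proof.* Fix $X$ and let $S=R\cup X$. A block $D$ with neighborhood $S$ avoids $R$ and has a neighbor in $X$. Hence it lies in $C$ and is a component of $C\setminus X$. By (1) and (2), $f(C\setminus X)$ is the sum of $f(C\setminus(X+v))$ over the entrances $v$ of $D$. Summing over all such $D$ and using Lemma 3, we get

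$$
c(S)\,f(C\setminus X)=\sum_{v\in L(S)} f\bigl(C\setminus(X+v)\bigr).
$$

Put $a_t=t!\sum_{|X|=t}f(C\setminus X)$. Multiply the last identity by $t!$ and sum it over all $X$ of size $t\ge1$. Each permitted set of size $t+1$ occurs $t+1$ times on the right, so the result is $a_{t+1}$. The right side of (6) is therefore $\sum_{t\ge1}(a_t-a_{t+1})=a_1$, which equals $f(C)$ by (2). □

Call a clique $S$ *critical* if $c(S)\ne1$. Only critical cliques contribute to (6). Fix a perfect ordering.

**Lemma 8.** *Every critical clique equals $P(v)$ or $P(v)+v$ for some vertex $v$. At most $2n$ blocks $D$ satisfy $c(N(D))\ge2$.*

*Proof.* Let $S$ be critical. It is nonempty, since $c(\emptyset)=1$. Let $s$ be its last vertex. If $c(S)=0$, then $S$ is a maximal clique contained in the clique $P(s)+s$, so the two are equal.

Let $c(S)\ge2$. The vertices of $L(S)$ that precede $s$ lie in the clique $P(s)$, so at least $c(S)-1$ components of $L(S)$ come entirely after $s$. The first vertex $v$ of such a component satisfies $S\subseteq P(v)$. Any further member of the clique $P(v)$ would be an earlier vertex of the same component, so $P(v)=S$. Summing over the cliques with $c(S)\ge2$ now gives $\sum c(S)\le 2\sum(c(S)-1)\le 2n$. By Lemma 3, the first sum counts the blocks in the statement. □

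**Theorem 9** (Wienöbst, Bannach, and Liśkiewicz 2021)**.** #MAO *can be solved in $O(n^4)$ operations.*

*Proof.* List the distinct critical cliques by testing the $2n$ candidates of Lemma 8, in $O(n^3)$ operations. Then evaluate $f(V)$ with memoization by (6) and (1), using only the terms in which $S=R\cup X$ is critical.

Consider a component $D$ of $C\setminus X$ in such a term. It is a block whose neighborhood $T$ lies in $S$. If $T=S$, then $c(T)\ge1$ and $c(T)\ne1$. If $T\ne S$, then $C_{T,j(T,S)}$ meets $S$ while $D$ does not, so there are at least two blocks with neighborhood $T$. In both cases $c(T)\ge2$.

By Lemma 8, at most $2n+1$ blocks are evaluated, including $V$. Each has at most $2n$ terms, and each term costs $O(n^2)$, as in Theorem 2. Every term has absolute value at most $n\cdot n!$, so $O(n\log n)$ bits suffice. □

## 6 Concluding Remarks

Both bounds of Talvitie and Koivisto, together with linear-time sampling, follow from recurrence (2). Once the boundary edges are part of the subproblem, forced directions never need to be computed, since a vertex simply cannot be chosen until it is an entrance. The subproblem also ignores the order within its boundary, which is why the factor $k!$ disappears.

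Formula (6) has negative terms and does not directly give a sampler. For sampling after polynomial preprocessing on all UCCGs, see Wienöbst, Bannach, and Liśkiewicz (2023). We have not implemented our algorithms and make no claim about their speed in practice.
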